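# Genome-Wide Lookup of Unlinked Rare Variants with Asymptotically Optimal Privacy-Utility Trade-Offs

Claude

*Autonomous unpublished manuscript*

## Highlights

- For unlinked rare variants, we find the exact limiting trade-off between genome-wide accuracy and approximate concentrated differential privacy
- An efficient mechanism attains it and is private on every database
- In the neutral model, the rarest reliably detectable variant has about $\pi^2\theta/(2\rho n)$ carriers
- In that model, $(\epsilon,\delta)$-privacy reaches the optimal order of loss at a constant false positive rate, even with exponentially small $\delta$

## SUMMARY

The optimal private mechanism for looking up one genetic variant is known, but a public beacon can be asked about every site in the genome. Here, we determine the asymptotically optimal way to answer all of these queries together. We assume unlinked sites, a monotone frequency spectrum, and relevant carrier counts that are large but small relative to the cohort size $n$. Under $\delta$-approximate $\rho$-concentrated differential privacy, for a wide range of small $\delta$, a response curve is attainable exactly when its Fisher information, weighted by the spectrum, is at most $2\rho$. The bound covers all mechanisms, and the matching mechanism is private without any assumption on the data. For the neutral spectrum with mutation parameter $\theta$, reliable detection with a vanishing false positive rate begins at $(1+o(1))\pi^2\theta/(2\rho n)$ carriers. Pure differential privacy cannot distinguish variants at this scale from absent ones. In contrast, for the neutral spectrum and a false positive rate of $1/4$, an inefficient $(\epsilon,e^{-\epsilon n/20})$-private mechanism attains the optimal linear loss up to a constant factor.

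## INTRODUCTION

Genomic beacons tell researchers whether a variant occurs in a cohort (Fiume et al., 2019). They are most valuable for rare variants, which are also the most identifying. Enough lookups reveal whether a given person belongs to the cohort (Shringarpure and Bustamante, 2015; Raisaro et al., 2017).

Cho et al. (2020), extending Ghosh et al. (2012), found the optimal mechanism for a single lookup under differential privacy (DP). They left two concerns. First, users submit many queries, and the structure of those queries might permit a lower privacy cost than general composition. Second, the optimal error on rare variants is so high that a more permissive notion of privacy may be needed. Both lead to one question: how rare a variant can a private beacon report if it must answer for the whole genome?

Existing theory does not settle this question. Lower bounds for many counts use databases chosen to be hard, without regard to a population's frequency spectrum (Bun et al., 2014; Steinke and Ullman, 2016). Optimal rules for reporting which items occur are known when each person holds one item (Desfontaines et al., 2022), whereas a genome holds millions of variants.

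Here, we answer the question for unlinked rare variants in a large-cohort limit. Under approximate concentrated DP, we characterize every attainable relation between a variant's count and its answer. This gives the optimal trade-off for any query prior and bounded continuous loss on the rare-variant scale. It also gives closed forms for the detection threshold and, in the neutral model, for the linear loss of Cho et al. The reason is that protecting every possible genome asymptotically costs no more than limiting the information released about an average one.

We then ask how far pure DP must be relaxed. It permits no useful answers at this scale. In the neutral model with a constant false positive rate, an exponentially small $\delta$ already gives the optimal order of linear loss.

## RESULTS

### Overview of the Setting

A database $X$ is a binary matrix with one row per individual and $m$ columns, one per possible variant. Write $c_v$ for the number of carriers of variant $v$. A mechanism outputs an answer $b_v$ in a fixed finite set $\mathcal B$ for every $v$. A beacon has $\mathcal B=\{\text{no},\text{yes}\}$, and larger sets allow binned counts. Once computed, these answers serve any number of queries.

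Privacy is required on all databases. Accuracy is measured in the **unlinked model**, a finite version of the model of Sawyer and Hartl (1992). There are $n$ rows, the columns are independent, each count has distribution $\pi(\cdot)$, and the carriers are a uniformly random set of that size. An individual carries on average
$$w_k=\frac{mk\,\pi(k)}{n}$$
variants with exactly $k$ carriers.

All limits are taken along a sequence of models in the **rare-variant regime**. This means that there is a scale $h$ such that:

1. $h\to\infty$ and $h/n\to0$.
2. $\pi(0)\ge\pi(1)$ and $w_1\ge w_2\ge\dots\ge w_n$.
3. The functions $\omega_h(u)=w_{\lceil uh\rceil}/h$, with $w_k=0$ for $k>n$, converge in $L^1$ on bounded intervals to a positive function $\omega$.

We take $\omega$ to be nonincreasing. The **neutral spectrum** $m\pi(k)=\theta/k$ for $k\ge1$ (Fu, 1995) has $h=\theta/n$ and $\omega\equiv1$. Condition 1 then reads $\sqrt\theta\ll n\ll\theta$. The spectrum $m\pi(k)=\theta k^{-1-\gamma}$, with $0\le\gamma<1$, has $h=(\theta/n)^{1/(1+\gamma)}$ and $\omega(u)=u^{-\gamma}$.

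For $\pi(k)>0$, the **response** of a mechanism at count $k$ is the distribution
$$q_k(b)=\frac1m\sum_v P(b_v=b\mid c_v=k).$$
The false positive rate of a beacon is $q_0(\text{yes})$. A **curve** is a continuous map $q$ from $[0,\infty)$ to distributions on $\mathcal B$. A sequence of mechanisms **attains** $q$ if $\max_{k\le Uh}\|q_k-q(k/h)\|\to0$ for every $U$.

### One Inequality Describes All Attainable Curves

Define the **energy** of a curve by
$$\mathcal E(q)=2\int_0^\infty\omega(u)\,\Big\|\frac{d}{du}\sqrt{q(u)}\Big\|^2du. \tag{1}$$
The square root is entrywise and the norm is Euclidean. The energy is infinite unless $\sqrt q$ is absolutely continuous on bounded intervals.

Suppose that $m\delta\to0$ and $h\gg\ln^{3/2}(m/\delta)$. Under $\delta$-approximate $\rho$-concentrated DP, **a curve is attainable if and only if $\mathcal E(q)\le\rho$** (Theorem 1). A variant therefore uses privacy budget only where the curve is changing. Common variants that are always affirmed are free.

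### The Rarest Variant a Private Beacon Can Report

Under the same assumptions, require the false positive rate to vanish. Detection with probability tending to one is possible from count $\tau h$ onward, and from no smaller multiple of $h$, where
$$\int_0^\tau\frac{du}{\omega(u)}=\frac{\pi^2}{2\rho}. \tag{2}$$
For the neutral spectrum, Corollaries 1.1 and 1.2 give the following limits.

| Objective | Optimal probability of "yes" at count $k$ | Optimal value |
|---|---|---|
| Smallest reliably detected count | $\sin^2\min\{\rho nk/(\pi\theta),\ \pi/2\}$ | $\pi^2\theta/(2\rho n)$ |
| Expected linear loss (a missed variant costs its count) | $\tanh^2(\rho nk/(2\theta))$ | $2\theta^2/(\rho n)$ |

The detectable number of carriers falls as the cohort grows. Gaussian noise calibrated to the roughly $\theta$ variants per person would instead have magnitude of order $\sqrt\theta$. For fixed $\rho$, this exceeds our threshold by a diverging factor of order $n/\sqrt\theta$.

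### An Exponentially Small Relaxation of Pure Privacy Suffices

Under pure $\epsilon$-DP with fixed $\epsilon$, only constant curves are attainable. Now take the neutral spectrum, fix $\epsilon\le1$, and allow a quarter of the absent variants to be affirmed. The best linear loss achievable with high probability is $\Theta(\theta^2/(\epsilon^2n))$ throughout the range $e^{-\epsilon n/20}\le\delta=o(1/m)$ (Theorem 3). Its order does not depend on $\delta$. On worst-case databases, by contrast, the cost of many counts grows with $\ln(1/\delta)$ (Steinke and Ullman, 2016).

## DISCUSSION

In the unlinked model, the frequency spectrum determines what a private beacon can report about the whole genome. The optimal mechanism adds very little noise to each count and obtains most of its privacy from a randomized response to that count. This second step must be performed by the server. The response curve is thus chosen before release, whereas the single-query mechanism of Cho et al. leaves that choice to each user.

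The results have several limits. The lower bounds assume unlinked sites, and linkage may allow better mechanisms. The finite-sample guarantee of Theorem 2 needs no independence, but its accuracy statement requires that few individuals carry unusually many rare variants. The sharp constants are asymptotic, and we have not evaluated them on real cohorts. For $(\epsilon,\delta)$-DP we obtain only the order, with a large constant and an exponential-time mechanism. The exact constant in that setting remains open.

## STAR★METHODS

## METHOD DETAILS

### Review of Differential Privacy

Two databases are neighbors if one is obtained by adding a row to the other. Our constants refer to this convention; Cho et al. replace a row. A mechanism $M$ is $(\epsilon,\delta)$-DP if
$$P(M(X)\in E)\le e^\epsilon P(M(X')\in E)+\delta$$
for all neighbors and all events $E$. Pure DP is the case $\delta=0$.

Let $D_\alpha$ denote Rényi divergence. A mechanism is $\delta$-approximately $\rho$-zero-concentrated DP, written **$(\rho,\delta)$-zCDP**, if its output laws on any two neighbors have the form
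$$(1-\delta)P+\delta P'\quad\text{and}\quad(1-\delta)Q+\delta Q',$$
with $D_\alpha(P\|Q)\le\alpha\rho$ and $D_\alpha(Q\|P)\le\alpha\rho$ for all $\alpha>1$.

We use the following facts (Bun and Steinke, 2016).

- Rényi divergence is nondecreasing in $\alpha$, is additive over independent outputs, and does not increase under post-processing. Its limit as $\alpha\downarrow1$ is the Kullback–Leibler divergence KL.
- Adding $N(0,\sigma^2)$ noise to a statistic of sensitivity one gives divergence at most $\alpha/(2\sigma^2)$.
- Every $(\epsilon,\delta)$-DP mechanism is $(\epsilon^2/2,\delta)$-zCDP.

### Previous Methods for Many Lookups with Privacy

Algorithms for private set union avoid spending budget on items that are already common (Gopi et al., 2020; Swanberg et al., 2023; Chen et al., 2025). We determine how much this principle can save. Alghamdi et al. (2022, 2023) use KL divergence and Fisher information to optimize a scalar mechanism that is composed many times at worst-case sensitivity. Our cost is instead averaged over the spectrum, and our converse covers mechanisms that couple the answers.

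Bounding conditional mutual information by a privacy parameter is standard (Cuff and Yu, 2016). Related Fisher information functionals and arcsine substitutions appear in fingerprinting games (Huang and Moulin, 2012).

Both of our mechanisms use propose-test-release (Dwork and Lei, 2009). The sliding outlier thresholds in Algorithm 1 follow an idea of Brown et al. (2023). Algorithm 2 is an exponential mechanism (McSherry and Talwar, 2007), restricted and tested by a volume ratio as in Brown et al. (2021). Our contribution there is the score and its analysis.

### Our Approach: Characterizing the Attainable Curves

**Theorem 1.** *Fix $\rho>0$ and $\mathcal B$. Assume the unlinked model in the rare-variant regime, with $m\delta\to0$.*

*(a) Every sequence of $(\rho,\delta)$-zCDP mechanisms has a subsequence that attains a curve $q$ with $\mathcal E(q)\le\rho$.*

*Assume in addition that $\delta>0$ and $h/\ln^{3/2}(m/\delta)\to\infty$.*

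*(b) Every curve with $\mathcal E(q)\le\rho$ is attained by $(\rho,\delta)$-zCDP mechanisms. If $q(0)$ is concentrated on "no," then on every database these mechanisms deny all absent variants with probability at least $1-\delta$.*

*(c) Let $\ell(u,b)$ be bounded and continuous. Let the count $k$ of the queried variant have a prior, supported where $\pi(k)>0$, under which $k/h$ converges in distribution to $\Pi$. The least expected value of $\sum_bq_k(b)\ell(k/h,b)$ over $(\rho,\delta)$-zCDP mechanisms converges to*
$$\min_{\mathcal E(q)\le\rho}\int\sum_b q(b\mid u)\,\ell(u,b)\,d\Pi(u).$$

The corollaries make all the assumptions of Theorem 1. They concern $(\rho,\delta)$-zCDP beacons whose false positive rate tends to zero. Put $R(u)=\int_0^u dz/\omega(z)$.

**Corollary 1.1.** *For each $u>0$, the largest possible limit of $q_{\lfloor uh\rfloor}(\mathrm{yes})$ is*
$$\sin^2\min\Big\{\sqrt{\rho R(u)/2},\ \pi/2\Big\}.$$
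*With $\tau$ as in Equation 2, one sequence of beacons has $q_k(\mathrm{yes})\to1$ uniformly over $k\ge\tau h$.*

**Corollary 1.2.** *For the neutral spectrum, the least expected linear loss $W=\sum_vc_v\mathbf 1\{b_v=\mathrm{no}\}$ is $(2+o(1))\theta^2/(\rho n)$.*

#### Proof of Theorem 1(a): no mechanism exceeds the energy budget

**Lemma 1.** *Let $\pi$ be nonincreasing. There are numbers $0\le r_k\le k/n$ such that every $(\rho,\delta)$-zCDP mechanism satisfies*
$$\sum_{k:\,w_k>0} w_k\,\mathrm{KL}\big(q_k\,\|\,r_kq_k+(1-r_k)q_{k-1}\big)\le\rho+2m\delta. \tag{3}$$

*Proof.* Let $x$ be row $i$ and let $Y$ be the remaining database. By privacy, $M(X)$ has law $(1-\delta)P_X+\delta P_X'$. The law of $M(Y)$ dominates $(1-\delta)Q_X$, where $\mathrm{KL}(P_X\|Q_X)\le\rho$. Hence
$$\mathrm{KL}(P_X\|M(Y))\le\rho-\ln(1-\delta).$$

Reveal the independent coin that chooses between $P_X$ and $P'_X$. In the first case, the last display bounds the information about $x$ given $Y$. In the second case, that information is at most $m\ln2$. Therefore
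$$I(x;b\mid Y)\le\rho+\delta+\delta m\ln2\le\rho+2m\delta.$$

Put $y_v=c_v-x_v$. Given $Y$, the entries $x_v$ are independent, and the law of $x_v$ depends only on $y_v$. Subadditivity of entropy gives
$$I(x;b\mid Y)\ge\sum_v\big[H(x_v\mid y_v)-H(x_v\mid y_v,b_v)\big].$$
Let $(x_*,y_*,b_*)$ be these variables at a uniformly random pair $(i,v)$. The first entropy is the same for all pairs, and forgetting the pair can only increase the second. Thus $m\,I(x_*;b_*\mid y_*)\le\rho+2m\delta$.

Since $i$ is uniform, $x_*$ and $b_*$ are independent given the count. So the event $y_*=k-1$ splits into two cases:

- With probability $k\pi(k)/n=w_k/m$, we have $x_*=1$ and $b_*\sim q_k$.
- With probability $(n-k+1)\pi(k-1)/n$, we have $x_*=0$ and $b_*\sim q_{k-1}$.

Let $r_k$ be the conditional probability of the first case. Monotonicity of $\pi$ gives $r_k\le k/n$. Write the mutual information as an average of KL divergences and keep only the terms with $x_*=1$. ∎

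Fix $U$. For $k\le\lceil Uh\rceil$, we have $r_k\to0$ uniformly and $w_k\ge c_Uh$ for some $c_U>0$. Pinsker's inequality and Equation 3 give
$$h\sum_{k\le\lceil Uh\rceil}\|q_k-q_{k-1}\|^2=O(1).$$
The linear interpolants of the points $(k/h,q_k)$ therefore have derivatives bounded in $L^2[0,U]$. By the Arzelà–Ascoli theorem and diagonalization over $U$, a subsequence attains a curve $q$.

Fix $\eta\in(0,1)$ and put $q^\eta_k=(1-\eta)q_k+\eta/|\mathcal B|$. Equation 3 holds for $q_k^\eta$ by post-processing. These vectors have entries bounded away from zero, and their consecutive differences tend to zero uniformly for $k\le\lceil Uh\rceil$. By Taylor expansion, each corresponding KL term equals
$$(2+o(1))\,\big\|\sqrt{q^\eta_k}-\sqrt{q^\eta_{k-1}}\big\|^2,$$
uniformly in $k$. If $f_h$ linearly interpolates the points $(k/h,\sqrt{q_k^\eta})$, it follows that
$$2\int_0^U\omega_h\|f_h'\|^2\le\rho+o(1).$$

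The derivatives $f_h'$ converge weakly in $L^2[0,U]$ to $(\sqrt{q^\eta})'$, and $\sqrt{\omega_h}\to\sqrt\omega$ in $L^2[0,U]$. Their products are bounded in $L^2$ and converge against bounded test functions, so they converge weakly. Lower semicontinuity of the norm gives $2\int_0^U\omega\|(\sqrt{q^\eta})'\|^2\le\rho$.

As $\eta\to0$, $\sqrt{q^\eta}\to\sqrt q$ uniformly. The same argument shows that $\sqrt q$ is absolutely continuous on $[0,U]$ and satisfies this bound. Let $U\to\infty$. ∎

#### A mechanism that is private on every database

Let $p$ map $\mathbb R$ to distributions on $\mathcal B$, with $\sqrt p$ Lipschitz. Let $\xi$ have density $(\kappa/2)e^{-\kappa|z|}$. Define
$$J=4\|(\sqrt p)'\|^2,\qquad \bar J(t)=\mathbb E J(t+\xi),\qquad \bar p(t)=\mathbb E\,p(t+\xi),\qquad\Lambda=\ln(m/\delta).$$
Moving $t$ by $\Delta$ changes $\bar J$ and each entry of $\bar p$ by a factor of at most $e^{\kappa|\Delta|}$. Fix a default answer, which is "no" for a beacon.

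**Algorithm 1.** The parameters are $p$, $\kappa>0$, $\mu>0$, and an even integer $S\ge4$.

1. Compute each individual's load $L_i=\sum_vX_{iv}\bar J(c_v)$.
2. Let $D$ be the largest integer $j\ge0$ with $j+\#\{i:L_i>\mu^2e^{-\kappa j}\}\le S$. Put $D=-1$ if there is none.
3. Add Gaussian noise of variance $S^2/(32\Lambda)$ to $D$. If the result is at most $S/4$, return the default answer everywhere.
4. Otherwise, set $\lambda_i=\min\{1,\mu/\sqrt{L_i}\}$ and $t_v=\sum_i\lambda_iX_{iv}$. Return independent answers $b_v\sim\bar p(t_v)$.

**Theorem 2.** *Let $m\ge2$, $0<\delta\le1/2$, and $\kappa S\le1$. Put*
$$\rho_1=\frac{16\Lambda}{S^2}+\frac{\mu^2}{2}e^{9\kappa S}.$$
*Algorithm 1 is $\big((1+\delta)(\rho_1+2\delta),\,\delta\big)$-zCDP. If at most $z\le S/2$ rows have load above $\mu^2e^{-\kappa S}$, it reaches step 4 with probability at least $1-\delta/m$, and $c_v-z\le t_v\le c_v$ for every $v$.*

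*Proof of Theorem 2.* Under the accuracy hypothesis, $D\ge S/2$ and at most $z$ weights are below one. The Gaussian noise exceeds $S/4$ in a given direction with probability at most $e^{-\Lambda}=\delta/m$. This proves the accuracy statement.

For privacy, let $X'$ be $X$ with one added row, and use primes for its quantities.

*The test.* The load of each common row changes by a factor of at most $e^\kappa$. If $j\ge1$ satisfies step 2 for either database, then $j-1$ satisfies it for the other. Hence $|D-D'|\le1$.

If either value is $-1$, both runs return the default with probability at least $1-\delta$, and privacy follows. Otherwise each database has at most $S$ rows with load above $\mu^2$. The test contributes at most $16\alpha\Lambda/S^2$ to $D_\alpha$.

*The weighted counts.* At most $2S$ common rows have $\lambda_i\ne\lambda_i'$. For each of them,
$$|\lambda_i-\lambda_i'|\le(e^{\kappa/2}-1)\lambda_i'\le\kappa\lambda_i'.$$
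Every weighted row of $X'$ has length at most $\mu$ in the seminorm $(\sum_v\bar J(c_v')y_v^2)^{1/2}$. With $\Delta_v=|t_v'-t_v|$, the triangle inequality gives
$$\sum_v\bar J(c_v')\Delta_v^2\le\mu^2(1+2\kappa S)^2,\qquad \Delta_v\le1+2\kappa S\le3. \tag{4}$$
Both $t_v$ and $t'_v$ lie within $S+1$ of $c_v'$.

*The answers.* Joint convexity of squared Hellinger distance, followed by Cauchy–Schwarz, gives
$$\big\|\sqrt{\bar p(t_v)}-\sqrt{\bar p(t'_v)}\big\|^2\le\frac{\Delta_v}4\Big|\int_{t_v}^{t_v'}\bar J\Big|\le\frac{\Delta_v^2}{4}e^{\kappa(S+1)}\bar J(c'_v).$$
Every likelihood ratio $y$ between these two distributions lies in $[e^{-3\kappa},e^{3\kappa}]$. Taylor's theorem and $(y-1)^2\le4e^{3\kappa}(\sqrt y-1)^2$ give
$$y^\alpha\le1+\alpha(y-1)+2\alpha(\alpha-1)e^{3\kappa(\alpha+1)}(\sqrt y-1)^2.$$
Take expectations and use $\ln(1+x)\le x$. For $1<\alpha\le S$, site $v$ contributes at most
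$$\frac\alpha2e^{4\kappa(S+1)}\bar J(c_v')\Delta_v^2$$
in either direction. Summing with Equation 4 and adding the test, the output laws $P,Q$ satisfy
$$D_\alpha(P\|Q),\ D_\alpha(Q\|P)\le\alpha\rho_1\qquad(1<\alpha\le S).$$

*Higher orders.* Let $G=\{|\ln(P/Q)|\le S\rho_1\}$. Markov's inequality at order $S/2$ gives
$$P\big(\ln(P/Q)>S\rho_1\big)\le e^{-S^2\rho_1/8}\le e^{-2\Lambda}.$$
The $Q$-probability of this event is smaller, and the other tail is symmetric. Thus $P(G),Q(G)\ge1-\delta^2$.

Condition both laws on $G$. For $1+\delta\le\alpha\le S$, this increases the divergence by at most $2\delta^2\alpha/(\alpha-1)\le2\alpha\delta$. For smaller $\alpha$, use monotonicity in the order. For $\alpha>S$, the conditional log-likelihood ratio is at most $S\rho_1+2\delta^2$ in absolute value. In all cases the divergence is at most $\alpha(1+\delta)(\rho_1+2\delta)$. ∎

#### Proof of Theorem 1(b) and 1(c): every curve within the budget is attained

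First suppose that $\mathcal E(q)<\rho$, and put $f=\sqrt q$. Fix a mesh $\eta>0$ and an integer $K$. Define $\tilde f$ on $\mathbb R$ as follows.

- It equals $f(0)$ for $u\le\eta$.
- On $[j\eta,(j+1)\eta]$, for $1\le j\le K$, it follows the shorter great-circle arc from $f((j-1)\eta)$ to $f(j\eta)$ at constant speed.
- It is constant afterward.

Its squared speed on each mesh interval is at most the mean of $\|f'\|^2$ over the preceding interval. Since $\omega$ is nonincreasing, the curve $\tilde q=\tilde f^2$ has $\mathcal E(\tilde q)\le\mathcal E(q)$.

Run Algorithm 1 with $p(t)=\tilde q(t/h)$, $\kappa=\Lambda/(\eta h)$, and a fixed $\mu$ satisfying $\mathcal E(q)<\mu^2/2<\rho$. Because $h\gg\Lambda^{3/2}$, we can choose $S$ with $S/\sqrt\Lambda\to\infty$ and $\kappa S\to0$. By Theorem 2, the mechanism is eventually $(\rho,\delta)$-zCDP.

An absent variant has $t_v=0$, and $P(\xi>\eta h)\le\delta/m$. A union bound proves the claim about absent variants.

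We next bound the loads. The function $\tilde J=4\|\tilde f'\|^2$ is a step function with bounded support, and $\xi/h$ has Laplace scale $\eta/\Lambda\to0$. Hence
$$\mathbb EL_i=\sum_kw_k\bar J(k)=\int_0^\infty\omega_h(u)\,\mathbb E\tilde J\Big(\frac{\lceil uh\rceil+\xi}h\Big)du\longrightarrow2\mathcal E(\tilde q).$$
On bounded intervals, this follows from condition 3 and dominated convergence. Beyond them, $\omega_h\le\omega_h(1)=O(1)$ and the Laplace tail has vanishing integral.

Each load is a sum of independent terms in $[0,O(h^{-2})]$. A Chernoff bound gives $P(L_i>\mu^2e^{-\kappa S})\le e^{-ch^2}$ for some $c>0$. This remains true given any one column. Since $m\pi(1)=nw_1$ and $w_1\to\infty$, eventually $n\le m$, and so $ne^{-ch^2}\le\delta/m$. Theorem 2 now gives, uniformly in $k$,
$$q_k=\mathbb E\,\tilde q\big((k+\xi)/h\big)+O(\delta/m). \tag{5}$$
Thus $\tilde q$ is attained.

As $\eta\to0$ and $K\eta\to\infty$, $\tilde q\to q$ locally uniformly, so a diagonal sequence attains $q$. If $\mathcal E(q)=\rho$, first approximate $q$ by $u\mapsto q((1-\eta)u)$, whose energy is at most $(1-\eta)\rho$. When $q$ is eventually constant, these approximations are uniform on $[0,\infty)$. This proves (b).

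For (c), the expected loss of any sequence attaining $q$ converges to the stated integral, because the priors are tight and $\ell$ is bounded and continuous. Part (b) gives the upper bound. Part (a), applied to nearly optimal mechanisms, gives the lower bound and a minimizer. ∎

#### Proofs of the corollaries

Write $q(\text{yes}\mid u)=\sin^2\psi(u)$ with $\psi\in[0,\pi/2]$. Then $\mathcal E(q)=2\int\omega\psi'^2$, and a vanishing false positive rate means $\psi(0)=0$.

*Corollary 1.1.* Cauchy–Schwarz gives $\psi(u)^2\le\rho R(u)/2$. Conversely, put $A=\min\{\sqrt{\rho R(u)/2},\pi/2\}$. The curve with $\psi(z)=A\,R(\min\{z,u\})/R(u)$ has energy $2A^2/R(u)\le\rho$. It is eventually constant, so taking $u=\tau$ also proves the uniform statement. ∎

*Corollary 1.2.* We have $\mathbb EW=nh\sum_{k\ge1}q_k(\text{no})$ and $nh^2=\theta^2/n$. Along a sequence attaining $q$, therefore, $\liminf\mathbb EW/(nh^2)\ge\int\cos^2\psi$. If this integral is finite, then $\sup\sin\psi=1$, and
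$$(1-\sin\psi(0))^2\le\Big(\int|\psi'|\cos\psi\Big)^2\le\frac\rho2\int\cos^2\psi. \tag{6}$$
With $\psi(0)=0$, the integral is at least $2/\rho$.

The curve with $\sin\psi=\tanh(\rho u/2)$ has energy $\rho$ and $\int\cos^2\psi=2/\rho$. Slow it slightly, follow it to a large $U$, and then raise $\psi$ linearly to $\pi/2$ on $[U,U+1]$. The result has energy below $\rho$ and loss arbitrarily close to $2/\rho$. For its approximation $\tilde q$, with $K\eta\ge U+1$, Equation 5 and $\mathbb E|\xi|=o(h)$ give
$$\sum_{k\ge1}q_k(\text{no})\le h\int_0^\infty\tilde q(\text{no}\mid u)\,du+o(h).$$
Refining the mesh and diagonalizing completes the proof. ∎

### Pure and Nearly Pure Differential Privacy

**Theorem 3.** *Fix $\epsilon>0$, and assume the unlinked model in the rare-variant regime.*

*(a) Every curve attained by pure $\epsilon$-DP mechanisms is constant.*

*Now assume the neutral spectrum and $\epsilon\le1$. Say that a sequence of beacons has loss level $L$ if, with probability tending to one, it affirms at most a quarter of the absent variants and has $W\le L\theta^2/n$.*

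*(b) If $m\delta\to0$, every loss level of $(\epsilon,\delta)$-DP beacons is at least $1/\epsilon^2$.*

*(c) There are $(\epsilon,e^{-\epsilon n/20})$-DP beacons with loss level $C/\epsilon^2$, where $C$ is an absolute constant.*

*Proof of (a).* Comparison with the empty database gives $I(X;b)\le\epsilon n$. Independence of the counts and convexity give
$$\sum_km\pi(k)\,\mathrm{KL}(q_k\|q_*)\le\epsilon n,\qquad q_*=\sum_k\pi(k)q_k.$$
For $1\le k\le Uh$, the factor $m\pi(k)=nw_k/k$ is at least a positive constant times $n$. Thus $\sum_{1\le k\le Uh}\|q_k-q_*\|^2=O(1)=o(h)$, which forces any attained curve to be constant. ∎

*Proof of (b).* Apply Theorem 1(a) with $\rho=\epsilon^2/2$. Consider the number of absent variants and the sum of all counts that are at most $Uh$. Divided by their means, both tend to one in $L^2$. The failure event therefore contributes negligibly to either expectation. The limiting curve has $\sin\psi(0)\le1/2$ and $\int_0^U\cos^2\psi\le L$ for every $U$. Equation 6 gives $L\ge1/\epsilon^2$. ∎

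For (c), set
$$s=\frac{5\cdot10^5\,h}{\epsilon^2},\qquad a_k=\frac{4e^{-k/s}}{1+4e^{-k/s}},\qquad\Gamma=h\sum_{k=1}^na_k,\qquad\sigma=\sqrt\Gamma,\qquad\beta=\frac\sigma s.$$
Then $\Gamma\sim hs\ln5$, and $\beta$ converges to a positive number below $\epsilon/500$.

Let $\nu$ be the distribution that affirms each variant independently with probability $1/5$. An answer vector $b$ **serves** a row if it denies at most $\Gamma+10\sigma$ of that row's variants. Let $N(b)$ count the served rows, and put $V(t)=\nu\{b:N(b)\ge t\}$.

**Algorithm 2.** Here $n$ is a public parameter, and the input may have any number of rows.

1. Let $g$ be the largest integer $j\ge0$ with $V(0.7n+j)>0$ and $V(0.3n-j)\le e^{\epsilon n/10}V(0.7n+j)$. Put $g=-1$ if there is none.
2. Add Laplace noise of scale $2/\epsilon$ to $g$. If the result is at most $0.1n$, or if $g=-1$, return the default answer everywhere.
3. Otherwise, sample $b$ with probability proportional to $\nu(b)\,e^{\epsilon N(b)/2}\,\mathbf 1\{N(b)\ge0.3n\}$.

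*Proof of (c): privacy.* Adding a row gives $N\le N'\le N+1$. If $j\ge1$ satisfies step 1 for one database, then $j-1$ satisfies it for the other. Hence $|g-g'|\le1$. If either value is $-1$, both runs return the default except with probability at most $e^{-\epsilon n/20}$.

Otherwise the test is $\epsilon/2$-private for this pair. In step 3, the larger database gives the event $\{N<0.3n\}\subseteq\{N'<0.3n+1\}$ probability at most
$$\frac{V'(0.3n)\,e^{\epsilon(0.3n+1)/2}}{V'(0.7n)\,e^{0.35\epsilon n}}\le e^{\epsilon/2-\epsilon n/10}.$$
Conditioned on $N\ge0.3n$, the two sampling laws differ by a factor of at most $e^{\epsilon/2}$. Step 3 is thus $(\epsilon/2,e^{\epsilon-\epsilon n/10})$-private for this pair. Composition proves the claim for $n\ge20$.

*Proof of (c): accuracy.* Given the count vector $c$, let $P_c$ deny each variant $v$ independently with probability $a_{c_v}$. Define $r=r(b)$ by $W(b)=n(\Gamma+r\sigma)$. Since $P_c(b)\propto\nu(b)e^{-W(b)/s}$, there is a number $K_c$ such that
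$$\nu(b)=K_c\,e^{\beta nr}P_c(b). \tag{7}$$

Given $c$, the entries of $X$ are negatively associated, because its columns are independent samples without replacement (Joag-Dev and Proschan, 1983). Increasing functions of disjoint sets of entries therefore have nonpositive covariance. Also, the expectation of a product of nonnegative decreasing functions of distinct entries is at most the product of their expectations.

*A lower bound on $V(0.9n)$.* Draw $X$ from the model and then $b$ from $P_c$. The loss $W$ has mean $n\Gamma$ and variance at most
$$nh\sum_kka_k=O(nhs^2)=o(n^2\Gamma).$$
So $|r|\le1$ with probability tending to one.

Fix such a pair $(c,b)$. The number of a row's variants that are denied has mean and variance at most $\Gamma+\sigma\le2\sigma^2$. By Chebyshev's inequality, the row is unserved with probability at most $2/81$. These events have nonpositive covariances, so $N\ge0.9n$ with probability tending to one.

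It follows that, with probability tending to one over $X$, we have $P_c(|r|\le1,\ N\ge0.9n)\ge1/2$. For such $X$, Equation 7 gives
$$V(0.9n)\ge\tfrac12K_ce^{-\beta n}. \tag{8}$$

*An upper bound on $V(0.1n)$.* Fix $(c,b)$ with $r\ge40$ and a set $A$ of $\lceil0.1n\rceil$ rows. Let $Y$ be the total number of denied variants carried by these rows, counted with multiplicity. Negative association gives
$$\mathbb Ee^{-Y/\sigma}\le\exp\!\big[-|A|(1-e^{-1/\sigma})(\Gamma+r\sigma)\big]\le\exp\!\big[-|A|(\sigma+\tfrac r2-\tfrac12)\big].$$
If all of $A$ is served, then $Y/\sigma\le|A|(\sigma+10)$. This has probability at most $e^{-|A|(r-21)/2}$. A union bound over at most $2^n$ sets yields
$$P(N(b)\ge0.1n\mid c)\le e^{-n(r-40)/20}.$$

Put $F(b)=e^{\beta nr}P(N(b)\ge0.1n\mid c)$. For large $n$, we obtain
$$F(b)\le e^{40\beta n}\ \text{ for every }b,\qquad F(b)\le e^{2n-n\sigma/40}\ \text{ if }r>\sigma. \tag{9}$$
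For any set $E$ of outputs determined by $c$, Equation 7 gives
$$\mathbb E\big[\nu(E\cap\{N\ge0.1n\})\mid c\big]=K_c\sum_{b\in E}P_c(b)F(b). \tag{10}$$
By Markov's inequality, $V(0.1n)\le K_ce^{41\beta n}$ with probability tending to one. Together with Equation 8, this gives
$$V(0.1n)/V(0.9n)\le2e^{42\beta n}\le e^{\epsilon n/10}.$$
Then $g\ge\lfloor0.2n\rfloor$, and the test passes with probability tending to one.

*The sampled answers.* When Equation 8 holds, step 3 gives $E$ probability at most $2e^n\nu(E\cap\{N\ge0.1n\})/K_c$. We bound its expectation by Equations 9 and 10 for two sets.

- Let $E=\{W>2n\Gamma\}=\{r>\sigma\}$. The bound is $2e^{3n-n\sigma/40}\to0$.
- Let $E$ consist of the outputs that affirm more than a quarter of the absent variants. Since $m\pi(0)\ge nh$, at least $nh/2$ variants are absent with probability tending to one. Hoeffding's inequality then gives $P_c(E)\le e^{-nh/400}$. The bound is $2e^{2n-nh/400}\to0$.

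Finally, $2n\Gamma\le C\theta^2/(\epsilon^2n)$ for an absolute constant $C$. ∎

### Implementation Details

Algorithm 1 makes three passes over the nonzero entries of $X$, sorts the loads, and draws one answer per site. It samples $\bar p(t_v)$ by drawing $\xi$ and then sampling from $p(t_v+\xi)$. For the curves used in the proof, $J$ is a step function, so $\bar J$ has a closed form. The spectrum used to choose $p$ is a public parameter. An incorrect spectrum can reduce accuracy but does not affect privacy.
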